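# Tightness of the Fidelity-Based Bound on One-Shot Distillable Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nuradha and Wilde bounded the one-shot distillable randomness from above by a mutual information built from the fidelity-based smooth min-relative entropy. We study how much this bound can be improved for finite-dimensional classical–quantum states under two-way classical communication. For every such state, the errors $\varepsilon\in(0,1)$ at which the bound is loose by more than $t$ bits form a set of measure at most $2^{12-t/8}$. The comparison is made at the same $\varepsilon$ on both sides, and it implies that the gap averaged over $\varepsilon$ is at most a universal constant. Classical examples show that the exceptional set can have measure $2^{-O(t)}$, so only the constants in this estimate can be improved. When the conditional states are pure, there is no exceptional set: three messages come within ten bits of the bound at every $\varepsilon\in[0,1)$. Finally, for $n$ copies of a binary symmetric source at fixed $\varepsilon\in(0,1)$, the two-way distillable randomness has third-order term $\log n$. It thereby exceeds the hypothesis-testing mutual information, and the yield of every one-way protocol, by at least $\frac12\log n-O(1)$ bits.

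## I. Introduction

### A. Background

Two parties who share a correlated state can turn it into identical, uniformly random bits by exchanging classical messages. The number of bits obtained, minus the number communicated, is the distillable randomness [1], [2]. For many copies of a classical–quantum (cq) state, the optimal rate is the mutual information [2].

For a single copy and infidelity $\varepsilon$, Nuradha and Wilde [4], building on [3], proved that

$$R^\varepsilon_\leftrightarrow(\rho_{XB})\le I^\varepsilon_{\min,F}(X;B)_\rho. \tag{1}$$

The left-hand side is the distillable randomness under two-way communication. The right-hand side is the mutual information associated with the fidelity-based smooth min-relative entropy. For uniform $X$ and $\eta\in(0,\varepsilon)$, they also gave a one-way protocol with yield

$$\left\lfloor I_H^{\varepsilon-\eta}(X;B)_\rho-\log(4\varepsilon/\eta^2)\right\rfloor, \tag{2}$$

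where $I_H$ is the hypothesis-testing mutual information. These bounds agree to second order on tensor powers, so feedback does not help to that order. The same work asks for an operational interpretation of the fidelity-based smooth min-relative entropy.

Second-order agreement cannot single out this quantity, because many smooth entropies share its expansion. The general conversions between them change the smoothing parameter or introduce error-dependent terms [4], [5], and these changes affect the $\log n$ term. It is therefore natural to ask whether (1) could be improved, for instance by replacing its right-hand side with $I_H^\varepsilon$.

Interaction is known to help in related settings. It increases the first-order distillable randomness of qubit isotropic states [6], which are not cq. Interactive hashing attains optimal second-order terms in classical key agreement and data exchange [7], [8]. We are not aware of an earlier achievability bound that matches (1) up to a dimension-independent constant for the classes of states treated here.

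### B. Contributions

Let $\Delta_\rho(\varepsilon)\ge0$ denote the difference between the two sides of (1). Our main result, Theorem 1, is that every finite-dimensional cq state satisfies

$$\big|\{\varepsilon\in(0,1):\Delta_\rho(\varepsilon)>t\}\big|\le 2^{12-t/8},$$

where $|\cdot|$ is Lebesgue measure. Thus $I^\varepsilon_{\min,F}$ equals an operational quantity up to a universal additive constant for most $\varepsilon$. The exceptional set and the number of rounds may depend on the state. Proposition 2 shows that exceptional sets of measure at least $2^{-2t-8}$ occur for every integer $t\ge0$.

For cq states with pure conditional states, Theorem 2 gives $\Delta_\rho(\varepsilon)\le10$ for every $\varepsilon\in[0,1)$, including zero error.

Proposition 3 treats the binary symmetric source. It shows that (1) becomes false, by an unbounded amount, if $I^\varepsilon_{\min,F}$ is replaced by $I^\varepsilon_H$. It also shows that Theorem 1 fails for one-way protocols.

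Several ingredients come from earlier work. Our general protocol combines incremental hashing, as in [7], [8], with sequential quantum decoding [9]–[11]. Its analysis approximates a vector at a range of scales, as in real interpolation [12]. The new step is to construct each round from the part of $\sqrt\rho$ that earlier rounds failed to decode, using a norm derived from the fidelity.

The pure-state protocol uses the Marcus–Spielman–Srivastava theorem [13] and a Gram-matrix description of measurements [14]. Duan, Severini, and Winter [15] combined such measurements with feedback to obtain positive zero-error rates from non-orthogonal states. See also [16] on asymptotic zero-error list decoding for pure-state channels.

### C. Organization

Section II fixes definitions, and Section III introduces two dual norms. Section IV treats general cq states and Section V pure-state ensembles. Section VI contains the two examples, and Section VII lists open questions.

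## II. Preliminaries

### A. Notation

All systems are finite-dimensional and logarithms are binary. We write $\|\cdot\|_p$ for Schatten norms and $\langle Y,Z\rangle:=\operatorname{Re}\operatorname{Tr}[Y^\dagger Z]$. The fidelity of positive semi-definite (PSD) operators is $F(\omega,\sigma):=\|\sqrt\omega\sqrt\sigma\|_1^2$. It is non-decreasing in each argument and under channels. For any matrix $Y$,

$$\sqrt F(YY^\dagger,\sigma)=\|\sqrt\sigma\,Y\|_1. \tag{3}$$

A cq state has the form $\rho_{XB}=\sum_xp_x|x\rangle\langle x|\otimes\rho_x$. Alice holds $X$ and Bob holds $B$.

### B. Information Measures

Following [4], define

$$D^\varepsilon_{\min,F}(\rho\|\sigma):=-\log\inf\{F(\tilde\rho,\sigma):\tilde\rho\ge0,\ \operatorname{Tr}\tilde\rho\le1,\ F(\tilde\rho,\rho)\ge1-\varepsilon\},$$

$$I^\varepsilon_{\min,F}(X;B)_\rho:=\inf_{\tau_X,\sigma_B}D^\varepsilon_{\min,F}(\rho_{XB}\|\tau_X\otimes\sigma_B),$$

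where the last infimum is over subnormalized states. We also use

$$I_H^\varepsilon(X;B)_\rho:=-\log\min\{\operatorname{Tr}[T(\rho_X\otimes\rho_B)]:0\le T\le I,\ \operatorname{Tr}[T\rho]\ge1-\varepsilon\}.$$

### C. Randomness Distillation

A protocol $\mathcal P$ consists of local operations and finitely many classical messages, each drawn from a fixed alphabet. Private randomness is free, and no shared randomness is supplied. Alice outputs $M$ and Bob outputs $M'$, both in $\{0,\dots,d-1\}$. The target state is

$$\overline\Phi^d:=\frac1d\sum_m|mm\rangle\langle mm|.$$

If $L$ is the product of the message alphabet sizes, the *gain* of $\mathcal P$ is $\log(d/L)$. The quantity $R_\leftrightarrow^\varepsilon(\rho)$ is the supremum of the gain subject to $F(\mathcal P(\rho),\overline\Phi^d)\ge1-\varepsilon$. Allowing only one message, from Alice to Bob, defines $R_\to^\varepsilon(\rho)$. Since the outputs are classical,

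$$\sqrt F(\mathcal P(\rho),\overline\Phi^d)=\sum_m\sqrt{\Pr[M=M'=m]/d}. \tag{4}$$

Inequality (1) is proved in [4, Secs. VI-C and VI-D] for $\varepsilon\in(0,1)$. It extends to $\varepsilon=0$ by the continuity at zero proved in [4, Sec. III-B]. Because $D^\varepsilon_{\min,F}(\omega\|\omega)=-\log(1-\varepsilon)$, it implies that a protocol of gain $R$ satisfies

$$F(\mathcal P(\tau\otimes\sigma),\overline\Phi^d)\le2^{-R} \tag{5}$$

on every product state.

## III. Two Dual Norms

An *amplitude* is an operator $Y=\sum_x|x\rangle\langle x|\otimes Y_x$, where the $Y_x$ are arbitrary operators on $B$. Let $\mathcal K$ be the set of amplitudes satisfying $YY^\dagger\le\tau\otimes\sigma$ for some diagonal state $\tau$ and some state $\sigma$.

**Lemma 1.** *The following statements hold.*

1. *The set $\mathcal K$ is the unit ball of a norm $\nu_*$, whose dual norm is*
$$\nu(Z)=\max_{\tau,\sigma}\sum_x\sqrt{\tau_x}\,\|\sqrt\sigma Z_x\|_1=\max_{\tau,\sigma}\sqrt F(ZZ^\dagger,\tau\otimes\sigma). \tag{6}$$
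2. *For a protocol of gain $R$, the function $f(Y):=\sqrt F(\mathcal P(YY^\dagger),\overline\Phi^d)$ is a seminorm. It satisfies $f(Y)\le\|Y\|_2$ and $f(Y)\le2^{-R/2}\nu_*(Y)$.*
3. *If $\sqrt\rho=A+Z$ for amplitudes $A,Z$, and $I^\varepsilon_{\min,F}(X;B)_\rho>R$, then*
$$\sqrt{1-\varepsilon}\le\|A\|_2+2^{-R/2}\nu_*(Z). \tag{7}$$

*Proof.* Property 1: The condition $YY^\dagger\le\tau\otimes\sigma$ says that $\|Y_x^\dagger\xi\|\le\sqrt{\tau_x\,\xi^\dagger\sigma\xi}$ for all $x$ and all vectors $\xi$. The right-hand side is jointly concave in $(\tau,\sigma)$, so $\mathcal K$ is convex. It is also compact, invariant under phases, and a neighborhood of zero. Its elements are exactly the amplitudes with $Y_x=\sqrt{\tau_x\sigma}\,U_x$ for contractions $U_x$. Maximizing $\langle Y,Z\rangle$ over them gives (6).

Property 2: Let $K_1,K_2,\dots$ be Kraus operators of $\mathcal P$. By (3), $f(Y)$ is the trace norm of $(\overline\Phi^d)^{1/2}[K_1Y,K_2Y,\dots]$, which is linear in $Y$. The first bound holds because the fidelity with a state is at most the trace. The second follows from (5) and monotonicity of the fidelity.

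Property 3: Choose $\tau,\sigma$ with $ZZ^\dagger\le\nu_*(Z)^2\tau\otimes\sigma$. Some subnormalized $\tilde\rho$ has $F(\tilde\rho,\rho)\ge1-\varepsilon$ and $F(\tilde\rho,\tau\otimes\sigma)\le2^{-R}$. Hence

$$\sqrt{1-\varepsilon}\le\|\sqrt{\tilde\rho}A\|_1+\|\sqrt{\tilde\rho}Z\|_1\le\|A\|_2+2^{-R/2}\nu_*(Z).\qquad\blacksquare$$

The next lemma turns an approximation with small $\nu$-norm into a family of decoding tests.

**Lemma 2.** *Let $Y,Z$ be amplitudes, let $u>0$, and set $q_x:=\|Y_x\|_2^2$. There is a projector $\Pi=\sum_x|x\rangle\langle x|\otimes\Pi_x$, with $\Pi_x=0$ whenever $q_x=0$, such that*

$$\sum_xq_x\Pi_x\le u^2I,\qquad\nu(\Pi Y)\le u,\qquad\|(I-\Pi)Y\|_2\le\|Y-Z\|_2+\frac{2\nu(Z)}u\|Y\|_2.$$

*Proof.* If $Y=0$ or $Z=0$, take $\Pi=0$. Otherwise, recall the Powers–Størmer inequality [17], which gives

$$\min_{0\le T\le I}\operatorname{Tr}[(I-T)P+TQ]\le\operatorname{Tr}[\sqrt P\sqrt Q]\le\sqrt F(P,Q)$$

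for PSD $P,Q$. For every state $\sigma$ and $\lambda>0$, this and (6) imply

$$\min_{0\le T_x\le I}\sum_x\operatorname{Tr}\big[(I-T_x)Z_xZ_x^\dagger+\lambda q_xT_x\sigma\big]\le\sqrt\lambda\,\|Y\|_2\,\nu(Z).$$

The objective is affine in $(T_x)$ and in $\sigma$. By the minimax theorem, one family $(T_x)$ works for all $\sigma$.

Let $\Pi_x$ project onto the eigenvalues of $T_x$ above $1/2$. Then $\Pi_x\le2T_x$ and $I-\Pi_x\le2(I-T_x)$. Choosing $\sqrt\lambda=2\|Y\|_2\nu(Z)/u^2$, we obtain

$$\|(I-\Pi)Z\|_2^2+\lambda\Big\|\sum_xq_x\Pi_x\Big\|_\infty\le\lambda u^2=\big(2\|Y\|_2\nu(Z)/u\big)^2.$$

This proves the first and third claims. Neither is affected by setting $\Pi_x=0$ where $q_x=0$. The second claim follows from $\|\sqrt\sigma\Pi_xY_x\|_1^2\le q_x\operatorname{Tr}[\sigma\Pi_x]$ and Cauchy–Schwarz in (6). $\blacksquare$

## IV. Achievability for General Classical–Quantum States

### A. A Multi-Round Protocol

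The error of the following protocol is controlled by how far an amplitude must be moved to reduce its $\nu$-norm. These distances can be much smaller than the amplitude itself.

**Proposition 1.** *Let $0<\theta\le1/20$, and let $A$ be an amplitude with $0<\|A\|_2\le1$ and $\nu(A)\le v$. Set*

$$\delta_j:=\min\{\|A-Z\|_2:\nu(Z)\le\theta^jv\}.$$

*There is a protocol whose gain $R$ and seminorm $f$ satisfy*

$$2^R\ge\frac{\theta^4\|A\|_2^2}{16v^2},\qquad f(A)^2\ge\|A\|_2^2-2000\,\theta^2\sum_{j\ge1}2^{-j}\delta_j^2. \tag{8}$$

*Proof.* Note that $\delta_0=0$ and $\delta_j\to\|A\|_2$. Choose $J\ge0$ with $2\delta_{J+1}\ge\|A\|_2$. The stages of the protocol run in the order $j=J,J-1,\dots,0$. The input is $AA^\dagger$, so the weights of its outcomes sum to $\|A\|_2^2$.

**Step 1: The tests.** Put $u_j:=\theta^{j-1}v$ and $Y_J:=A$. Let $A^{(j)}$ attain the minimum defining $\delta_j$. Obtain $\Pi_j$ from Lemma 2 with

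$$Y=Y_j,\qquad Z=A^{(j)}-\sum_{i>j}\Pi_iY_i,\qquad u=u_j,$$

and set $Y_{j-1}:=(I-\Pi_j)Y_j$.

Since $Y_j=A-\sum_{i>j}\Pi_iY_i$, we have $\|Y_j-Z\|_2=\delta_j$. Moreover, $\nu(Z)\le\theta u_j+\sum_{i>j}u_i\le\frac52\theta u_j$. The numbers $y_j:=\|Y_j\|_2$ therefore obey $y_{j-1}\le\delta_j+5\theta y_j$. Together with $y_J\le2\delta_{J+1}$, this gives

$$y_{-1}\le5\theta y_0,\qquad y_j\le2\sum_{i>j}(5\theta)^{i-j-1}\delta_i. \tag{9}$$

**Step 2: The messages.** Write $q_{j,x}:=\|Y_{j,x}\|_2^2$, $c:=v^2/\theta^4$, and $c_j:=2^{-j}c$. Set $\pi_{J+1,x}:=1$. If $q_{j,x}>0$, let $\pi_{j,x}$ be $\min\{1,q_{j,x}/c_j\}$ rounded up to a power of two. Otherwise let $\pi_{j,x}:=\pi_{j+1,x}$. In both cases $\pi_{j,x}\le\pi_{j+1,x}$.

If $\Pi_{j,x}\ne0$, Lemma 2 gives $0<q_{j,x}\le u_j^2\le c_j$, and hence

$$q_{j,x}/c_j\le\pi_{j,x}\le2q_{j,x}/c_j. \tag{10}$$

It follows that

$$\sum_x\pi_{j,x}\Pi_{j,x}\le\frac{2u_j^2}{c_j}I=(2\theta^2)^{j+1}I. \tag{11}$$

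Take a codebook of independent uniform strings $h_j(x)\in\{0,1\}^b$, with $b$ large. We will fix this codebook in Step 3. Given $x$, Alice prepares one $b$-bit string for each stage $j$. Its first $\log(\pi_{j+1,x}/\pi_{j,x})$ bits agree with $h_j(x)$, and its other bits are private random bits.

Call $x'$ *alive at stage $j$* if the strings for stages $J,\dots,j$ could have been prepared from $x'$. The true $x$ is always alive. Every other $x'$ is alive at stage $j$ with probability $\pi_{j,x'}$.

Until Bob has stopped, stage $j$ proceeds as follows.

1. Alice sends her string for stage $j$.
2. Bob goes through the alive symbols $x'$ in a fixed order and measures $\{\Pi_{j,x'},I-\Pi_{j,x'}\}$. At the first outcome $\Pi_{j,x'}$, he stops and guesses $x'$.
3. Bob sends $j+1$ bits. They are all zero if he has just stopped, and are otherwise a uniformly random nonzero string.

In the stages after he stops, both parties send uniformly random strings of the prescribed lengths. Let $L_0$ be the product of all these alphabet sizes.

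**Step 3: The effect of wrong candidates.** Fix $x$, the codebook, and Alice's prepared strings. Give Bob a record register, initially in $|\varnothing\rangle$. Implement the test $(j,x')$ by the unitary that swaps $|\varnothing\rangle$ and $|j,x'\rangle$, controlled on $\Pi_{j,x'}$. If all tests with $x'\ne x$ were omitted, $A_x\otimes|\varnothing\rangle$ would evolve into

$$\sum_{j=0}^J\Pi_{j,x}Y_{j,x}\otimes|j,x\rangle+Y_{-1,x}\otimes|\varnothing\rangle. \tag{12}$$

Consider a block of consecutive tests $Q_1,\dots,Q_k$. It fixes the components carrying earlier records, and it moves $\xi\otimes|\varnothing\rangle$ by a distance

$$\kappa\le2\Big(\sum_i\|Q_i\xi\|_2^2\Big)^{1/2}. \tag{13}$$

This is a form of the quantum union bound [10], [11]. To verify it, put $\xi_i:=Q_i(I-Q_{i-1})\cdots(I-Q_1)\xi$. The output is $\sum_i\xi_i\otimes|i\rangle+(\xi-\sum_i\xi_i)\otimes|\varnothing\rangle$. Thus $\sum_i\|\xi_i\|_2^2\le\kappa^2$, while unitarity gives $\kappa^2=2\sum_i\langle Q_i\xi,\xi_i\rangle$. Cauchy–Schwarz yields (13).

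Each stage has one block of wrong candidates before the true test and one after it. Telescope the difference between the actual evolution and (12) so that each block acts on the ideal vector. At stage $j$ we then apply (13) with $\xi=Y_{j,x}$ and with $\xi=Y_{j-1,x}$. Neither depends on the codebook, so (11) bounds the mean of the sum in (13) by $(2\theta^2)^{j+1}\|\xi\|_2^2$.

Let $\eta_0^2$ be the squared distance between the actual output and the first term of (12), summed over $x$ and averaged over the codebook and Alice's strings. Minkowski's inequality and (9) give

$$\begin{aligned}\eta_0&\le y_{-1}+4\sum_{j=0}^J(\sqrt2\theta)^{j+1}y_j\le11\theta\sum_{j=0}^J(\sqrt2\theta)^jy_j\\&\le22\theta\sum_{i\ge1}(7\theta)^{i-1}\delta_i\le44\theta\sum_{i\ge1}2^{-i}\delta_i.\end{aligned}$$

By Jensen's inequality, $\eta_0^2\le2000\theta^2\sum_{i\ge1}2^{-i}\delta_i^2$. Fix a codebook for which the mean squared distance is at most $\eta_0^2$.

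**Step 4: A uniform output.** Let $w$ consist of $x$ and the complete transcript. Let $P'(w)$ be the weight of the event that $w$ occurs and Bob guesses $x$. Assign the remaining weight to a symbol $\perp$.

Let $P(w)$ be the corresponding weight in the ideal process, in which $x$ occurs and Bob stops correctly at stage $j$ with weight $\|\Pi_{j,x}Y_{j,x}\|_2^2$. Set $P(\perp):=0$. Replacing the components of two vectors by their norms cannot increase their distance. The Hellinger distance also contracts under the stochastic map that produces the transcript. Hence

$$\|\sqrt P-\sqrt{P'}\|_2\le\eta_0.$$

The total weight of $P'$ is $\|A\|_2^2$. That of $P$ is $a':=\|A\|_2^2-y_{-1}^2\ge\frac{15}{16}\|A\|_2^2$.

The transcript determines the stopping stage $j$. In the ideal process, given $x$ and $j$, it is uniform on a set of size

$$L_0\,\pi_{j,x}\,2^{-j-1}\prod_{i=j+1}^J(1-2^{-i-1})\ge L_0\,\pi_{j,x}\,2^{-j-2}.$$

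By (10), it follows that $P(w)\le4c/L_0$ for every $w$.

Set $d:=\lfloor a'L_0/(4c)\rfloor$, and partition $[0,1)$ into intervals of lengths $P(w)/a'\le1/d$. Alice draws $U$ uniformly from the interval of $w$, outputs $M:=\lfloor dU\rfloor$, and sends the parity of $M$. If $P(w)=0$, she acts arbitrarily. Each interval allows at most two consecutive values of $M$, so Bob recovers $M$ whenever he knows $w$ and $P(w)>0$.

For large $b$, we have $d/(2L_0)\ge\|A\|_2^2/(16c)$, which is the claimed gain. Furthermore,

$$\Pr[M=M'=m]\ge\sum_{w:P(w)>0}P'(w)\Pr[m|w],\qquad\frac1d=\sum_{w:P(w)>0}\frac{P(w)}{a'}\Pr[m|w].$$

By (4) and Cauchy–Schwarz, $f(A)\ge\sum_w\sqrt{P(w)P'(w)/a'}$. This is the length of the projection of $\sqrt{P'}$ onto the line through $\sqrt P$. Therefore $f(A)^2\ge\|A\|_2^2-\eta_0^2$. $\blacksquare$

### B. Matching the Upper Bound

**Theorem 1.** *For every cq state $\rho_{XB}$ and every $t\ge0$,*

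$$\big|\{\varepsilon\in(0,1):I^\varepsilon_{\min,F}(X;B)_\rho-R^\varepsilon_\leftrightarrow(\rho)>t\}\big|\le2^{12-t/8}. \tag{14}$$

*Consequently,*

$$0\le\int_0^1\big[I^\varepsilon_{\min,F}(X;B)_\rho-R^\varepsilon_\leftrightarrow(\rho)\big]\,d\varepsilon\le108. \tag{15}$$

*Proof.* Both quantities are monotone in $\varepsilon$. They are finite by (1) and by (7) with $A=0$. Since (14) is trivial for $t\le96$, assume $t>96$. Put $\ell:=(t-6)/7>12$ and $\theta:=2^{-\ell}$.

**Step 1: Approximations at every scale.** For $v=2^s$ with $s\in\mathbb R$, let $A_v$ be the amplitude nearest to $\sqrt\rho$ in the convex set $\{\nu\le v\}$. Define

$$Z_v:=\sqrt\rho-A_v,\qquad a(v):=\|A_v\|_2^2,\qquad e(v):=\|Z_v\|_2^2,\qquad g(v):=\langle Z_v,A_v\rangle.$$

The nearest point maximizes $\langle Z_v,\cdot\rangle$ over that set, so $g(v)=v\,\nu_*(Z_v)\ge0$. Also $a+e+2g=1$. For $0<\kappa<1$, expanding $Z_{\kappa v}=Z_v+(A_v-A_{\kappa v})$ gives

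$$e(\kappa v)-e(v)\ge\|A_v-A_{\kappa v}\|_2^2+2(1-\kappa)g(v).$$

The function $e$ is monotone with values in $[0,1]$, so the left-hand side integrates over $s$ to at most $\log(1/\kappa)$. Taking $\kappa=1/2$ for the second inequality, we conclude that

$$\int\|A_v-A_{\kappa v}\|_2^2\,ds\le\log\frac1\kappa,\qquad\int g(v)\,ds\le1. \tag{16}$$

**Step 2: The upper bound at scale $v$.** Applying (7) to $\sqrt\rho=A_v+Z_v$ and squaring shows that

$$I^\varepsilon_{\min,F}>-2s+2\ell\quad\Longrightarrow\quad1-\varepsilon\le a(v)+3\theta g(v). \tag{17}$$

**Step 3: The protocol at scale $v$.** Define

$$\eta(v)^2:=2000\,\theta^2\sum_{j\ge1}2^{-j}\|A_v-A_{\theta^jv}\|_2^2.$$

Suppose that $a:=a(v)\ge\theta$, and apply Proposition 1 to $A_v$. The resulting protocol satisfies

$$2^{-R/2}\le\frac{4v}{\theta^2\sqrt a},\qquad R\ge-2s-5\ell-4,\qquad f(A_v)^2\ge a-\eta^2.$$

We now estimate its fidelity on $\rho$ itself. By the Hahn–Banach theorem, some amplitude $W$ satisfies $\langle W,\cdot\rangle\le f$, with equality at $A_v$. Property 2 of Lemma 1 gives $\|W\|_2\le1$ and $\nu(W)\le2^{-R/2}$.

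Put $E:=\sqrt a\,W-A_v$. Since $\sqrt a\,f(A_v)\ge f(A_v)^2\ge a-\eta^2$, we have

$$\|E\|_2^2\le2\eta^2,\qquad\nu(E)\le5v/\theta^2.$$

Let $v':=v/\theta^3$ and write $Z_v=(A_{v'}-A_v)+Z_{v'}$. Bound the pairing of $E$ with the first term by Cauchy–Schwarz, and with the second by duality of $\nu$ and $\nu_*$. This gives

$$\sqrt a\,f(\sqrt\rho)\ge\sqrt a\,\langle W,A_v\rangle+\langle A_v+E,Z_v\rangle\ge a-h(v),$$

where, for all $v$, we define

$$h(v):=\eta(v)^2+\sqrt2\,\eta(v)\|A_{v'}-A_v\|_2+5\theta g(v').$$

The fidelity on $\rho$ is therefore $f(\sqrt\rho)^2\ge2\sqrt a\,f(\sqrt\rho)-a\ge a-2h(v)$. A protocol with gain above $R^\varepsilon_\leftrightarrow$ has fidelity below $1-\varepsilon$. Thus, whenever $1-\varepsilon\ge\theta$,

$$R^\varepsilon_\leftrightarrow<-2s-5\ell-4\quad\Longrightarrow\quad1-\varepsilon\ge a(v)-2h(v). \tag{18}$$

This also holds when $a(v)<\theta$, because its conclusion is then automatic.

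**Step 4: Integration over scales.** By (16), $\int\eta^2ds\le4000\theta^2\ell\le\theta\ell$. Using (16) again, together with Cauchy–Schwarz,

$$\int h\,ds\le\theta\ell+\sqrt{2\cdot4000\theta^2\ell\cdot3\ell}+5\theta\le157\,\theta\ell.$$

Suppose that $1-\varepsilon\ge\theta$ and $\Delta_\rho(\varepsilon)>t=7\ell+6$. The hypotheses of (17) and (18) then both hold on an interval of $s$ of length at least one. For each such $s$,

$$1-\varepsilon\in\big[a(v)-2h(v),\ a(v)+3\theta g(v)\big].$$

By Fubini's theorem, the set in (14) has measure at most

$$\theta+\int(2h+3\theta g)\,ds\le315\,\theta\ell.$$

Since $\ell2^{-\ell/8}<5$, we have $\theta\ell\le5\cdot2^{(6-t)/8}\le9\cdot2^{-t/8}$. This proves (14). Integrating $\min\{1,2^{12-t/8}\}$ over $t\ge0$ gives $96+8/\ln2<108$, which proves (15). $\blacksquare$

## V. Achievability for Pure-State Ensembles

When Bob's states are pure, we can avoid decoding errors altogether. Bob performs a measurement whose outcome selects a parity check. Afterward, candidates with equal parity are exactly orthogonal.

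**Lemma 3.** *Let $\{|\phi_i\rangle\}_{i\in S}$, with $S\subseteq\{0,1\}^b$, be unit vectors whose Gram matrix $G$ satisfies $\lambda_{\max}(G)-\lambda_{\min}(G)\le1$. There is an instrument whose outcome $z\in\{0,1\}^b$ is uniform on every input $|\phi_i\rangle$, and whose post-measurement states for $i\ne i'$ are orthogonal whenever $z\cdot i=z\cdot i'\pmod2$.*

*Proof.* Let $U_z:=\operatorname{diag}((-1)^{z\cdot i})_{i\in S}$ and

$$G_z:=I+G-U_zGU_z.$$

The eigenvalue assumption gives $G_z\ge0$. Averaging $U_zGU_z$ over $z$ leaves the diagonal of $G$, which is $I$. Hence $G_z$ averages to $G$, and the map

$$|\phi_i\rangle\longmapsto2^{-b/2}\sum_z|z\rangle\otimes\sqrt{G_z}\,|i\rangle$$

preserves inner products. Extend it to an isometry, apply it, and measure $z$. The outcome is uniform because $(G_z)_{ii}=1$. The post-measurement states have Gram matrix $G_z$, whose off-diagonal entries vanish at pairs of equal parity. $\blacksquare$

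We need the following form of [13, Corollary 1.5]. If $0\le H\le\beta I$ and $H_{ii}\le\alpha$ for all $i$, then for every positive integer $r$ the indices can be partitioned into at most $r$ sets $S$ whose principal submatrices satisfy

$$\|H_S\|_\infty\le\big(\sqrt{\beta/r}+\sqrt\alpha\big)^2. \tag{19}$$

The statement in [13] concerns vectors resolving the identity. To obtain (19), write $H/\beta$ as a Gram matrix and complete its vectors to such a resolution by adding short vectors.

Define

$$H^\varepsilon_{\min}(B)_\rho:=\max\{-\log\|\tilde\rho_B\|_\infty:\tilde\rho_B\ge0,\ \operatorname{Tr}\tilde\rho_B\le1,\ F(\tilde\rho_B,\rho_B)\ge1-\varepsilon\}.$$

**Theorem 2.** *Let $\rho_{XB}=\sum_xp_x|x\rangle\langle x|\otimes|\psi_x\rangle\langle\psi_x|$. For every $\varepsilon\in[0,1)$,*

$$H^\varepsilon_{\min}(B)_\rho-10\le R^\varepsilon_\leftrightarrow(\rho)\le I^\varepsilon_{\min,F}(X;B)_\rho\le H^\varepsilon_{\min}(B)_\rho.$$

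*Three messages suffice for the lower bound.*

*Proof.* **Lower bound at zero error.** Let $\lambda:=\|\rho_B\|_\infty$ and $K:=2^b$. Partition $[0,1)$ into intervals of lengths $p_x$, and separately into $K$ equal cells. Alice draws a uniform point from the interval of $x$. The index $i\in\{0,1\}^b$ of its cell is exactly uniform.

All but at most $|X|$ cells lie within a single interval, and so determine Bob's state $|\phi_i\rangle$. These states satisfy $\sum_i|\phi_i\rangle\langle\phi_i|\le K\rho_B$. Their Gram matrix $G$ thus has norm at most $K\lambda$.

Apply (19) with $r=\lceil36K\lambda\rceil$ to obtain parts $S$ with $G_S\le\frac{49}{36}I$. On each part, apply (19) again with $r=9$ to $\frac{49}{36}I-G_S$, whose diagonal entries are $13/36$. Each resulting part $S'$ satisfies

$$0\le\tfrac{49}{36}I-G_{S'}\le\Big(\tfrac7{18}+\tfrac{\sqrt{13}}6\Big)^2I\le I,$$

so Lemma 3 applies to it. Make each exceptional cell a part of its own.

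Alice announces the part containing $i$. Bob applies Lemma 3 and sends $z$; for an exceptional cell, he simply sends a uniform $z$. Alice sends $z\cdot i\bmod2$, after which Bob identifies $i$ with certainty. Both output $(i,z)$, which is uniform on $K^2$ values. The gain is at least

$$\log\frac{K}{2(9\lceil36K\lambda\rceil+|X|)}\ \xrightarrow{K\to\infty}\ -\log\lambda-\log648>-\log\lambda-10.$$

**Lower bound at any error.** Let $\tilde\rho_B$ attain $H^\varepsilon_{\min}(B)_\rho$. Normalize it by spreading the missing weight over sufficiently many additional dimensions. This changes neither its norm nor its fidelity with $\rho_B$.

Add letters of probability zero until $|X|\ge\dim B$. Apply Uhlmann's theorem to the purification $\sum_x\sqrt{p_x}|x\rangle|\psi_x\rangle$. It provides vectors $|\tilde v_x\rangle$ with

$$\sum_x|\tilde v_x\rangle\langle\tilde v_x|=\tilde\rho_B,\qquad\sum_x\sqrt{p_x}\,|\langle\psi_x|\tilde v_x\rangle|\ge\sqrt{1-\varepsilon}.$$

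The pure-state ensemble $\tilde\rho:=\sum_x|x\rangle\langle x|\otimes|\tilde v_x\rangle\langle\tilde v_x|$ therefore has $F(\tilde\rho,\rho)\ge1-\varepsilon$. Run its zero-error protocol on $\rho$ and use data processing.

**Upper bounds.** The middle inequality is (1). For the last, restrict $B$ to the support of $\rho_B$, and let $\mathbf a$ be the vector of eigenvalues of $\sqrt{\rho_B}$. Let $C\ge0$ be diagonal in the same basis, with diagonal $\mathbf c$, and set $Z:=(I\otimes C\rho_B^{-1/2})\sqrt\rho$. Then $\|\sqrt\rho-Z\|_2=\|\mathbf a-\mathbf c\|_2$.

The vectors $|u_x\rangle:=\sqrt{p_x}\rho_B^{-1/2}|\psi_x\rangle$ resolve the identity, and

$$Z_xZ_x^\dagger=C|u_x\rangle\langle u_x|C\le\langle u_x|C|u_x\rangle\,C.$$

Hence $\nu_*(Z)\le\operatorname{Tr}C$. For every $R<I^\varepsilon_{\min,F}$, inequality (7) and norm duality give

$$\sqrt{1-\varepsilon}\le\min_{\mathbf c\ge0}\big\{\|\mathbf a-\mathbf c\|_2+2^{-R/2}\|\mathbf c\|_1\big\}=\max\big\{\mathbf a\cdot\mathbf z:\|\mathbf z\|_2\le1,\ 0\le z_i\le2^{-R/2}\big\}.$$

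The sign constraints lose nothing because $\mathbf a\ge0$. For a maximizer $\mathbf z$, the operator $\operatorname{diag}(z_i^2)$ shows that $H^\varepsilon_{\min}(B)_\rho\ge R$. $\blacksquare$

**Remark 1 (Zero error without feedback).** Suppose that no two of the $|\psi_x\rangle$ are orthogonal. In a zero-error one-way protocol, the output must then be a function of the message. Thus $R^0_\to(\rho^{\otimes n})=0$ for every $n$, whereas $R^0_\leftrightarrow(\rho^{\otimes n})\ge-n\log\|\rho_B\|_\infty-10$.

## VI. Limitations and Separations

### A. The Exceptional Set Is Necessary

**Proposition 2.** *For every integer $t\ge0$, there is a classical state with $\Delta_\rho(\varepsilon)>t$ for all $\varepsilon\le2^{-2t-8}$.*

*Proof.* Let $D:=2^{t+4}$, and let $\rho$ be the distribution

$$P(x,y):=(1-1/D)\,\delta_{xy}/D+1/D^3$$

on $D\times D$ symbols. Dephasing and Cauchy–Schwarz show that $\sqrt F(\rho,\tau\otimes\sigma)$ is at most the operator norm of the matrix $(\sqrt{P(x,y)})$; compare [18]. This norm is at most $2/\sqrt D$. Hence $I^\varepsilon_{\min,F}\ge\log D-2=t+2$ for all $\varepsilon$.

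Let $Q$ be the uniform product distribution, so that $Q/D\le P\le DQ$. Fix a protocol with fidelity at least $1-\varepsilon$. Use the same letters $P,Q$ for the induced distributions of the transcript $\gamma$ and the outputs $m,m'$.

Under $Q$, the outputs are independent given $\gamma$. This yields the cut-and-paste identity familiar from communication complexity:

$$Q(\gamma,m,m')Q(\gamma,m',m)=Q(\gamma,m,m)Q(\gamma,m',m').$$

It follows that

$$P(\gamma,m,m')+P(\gamma,m',m)\ge2D^{-2}\sqrt{P(\gamma,m,m)P(\gamma,m',m')}.$$

By (4), $\Pr[M\ne M']\le\varepsilon$. Summing over $\gamma$ and over distinct outputs, and then using Cauchy–Schwarz and (4), we find

$$\varepsilon D^2\ge\sum_\gamma\Big(\sum_m\sqrt{P(\gamma,m,m)}\Big)^2-1\ge\frac dL(1-\varepsilon)-1.$$

Thus $R^\varepsilon_\leftrightarrow\le\log\frac{1+\varepsilon D^2}{1-\varepsilon}$, which is less than $2$ when $\varepsilon\le D^{-2}$. $\blacksquare$

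### B. Feedback and the Third-Order Term

Let $\rho$ describe a uniform bit and its image under a binary symmetric channel with crossover probability $p\in(0,1/2)$. With $h_2$ the binary entropy and $\Phi$ the standard normal distribution function, put

$$S_n:=n(1-h_2(p))+\sqrt{np(1-p)}\,\log\!\Big(\frac{1-p}p\Big)\,\Phi^{-1}(\varepsilon).$$

**Proposition 3.** *For fixed $p\in(0,1/2)$ and $\varepsilon\in(0,1)$, the state $\rho^{\otimes n}$ satisfies*

$$R^\varepsilon_\leftrightarrow=S_n+\log n+O(1),\qquad I^\varepsilon_{\min,F}=S_n+\log n+O(1),$$

$$R^\varepsilon_\to\le I^\varepsilon_H=S_n+\tfrac12\log n+O(1).$$

*Proof.* Define

$$b_k:=\binom nkp^k(1-p)^{n-k},\qquad\Lambda_k:=n+\log\big(p^k(1-p)^{n-k}\big).$$

Let $k_*$ be the least integer with $\sum_{k\le k_*}b_k\ge1-\varepsilon$. The Berry–Esseen theorem gives $\Lambda_{k_*}=S_n+O(1)$. Stirling's formula gives $\max_kb_k=O(n^{-1/2})$. It also gives $b_k\ge c_0n^{-1/2}$ for $|k-k_*|\le\sqrt n$ and large $n$, with a constant $c_0>0$.

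Let $A_k$ be the restriction of $\sqrt{\rho^{\otimes n}}$ to pairs at Hamming distance at most $k$, with $A_k=0$ for $k<0$.

**Two-way achievability.** As in Proposition 2, $\nu(A_k)$ is at most the operator norm of the matrix of square-root probabilities. That matrix is symmetric and non-negative with constant row sums. Since $\Lambda_i$ decreases linearly in $i$,

$$\nu(A_k)\le\sum_{i\le k}b_i2^{-\Lambda_i/2}\le C_p\,n^{-1/2}2^{-\Lambda_k/2}=:v_k$$

for a constant $C_p$.

Apply Proposition 1 to $A_k$, with $v=v_k$ and $\theta=1/20$. Lowering $k$ by $O(j)$ reduces $v_k$ to at most $\theta^jv_k$. Hence $\delta_j^2=O(j/\sqrt n)$, uniformly in $k$. Since $A_kA_k^\dagger\le\rho^{\otimes n}$, the protocol has fidelity at least $\sum_{i\le k}b_i-O(n^{-1/2})$ on $\rho^{\otimes n}$.

This fidelity is at least $1-\varepsilon$ when $k-k_*$ is a sufficiently large constant. The gain is then at least $\Lambda_{k_*}+\log n-O(1)$.

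**Two-way converse.** Apply (7) with $A=A_{k_*-2}$. We have $\|A\|_2^2\le1-\varepsilon-c_0/\sqrt n$. Comparison with the uniform product state gives $\nu_*(Z)^2\le2^{\Lambda_{k_*-1}}$. Every $R<I^\varepsilon_{\min,F}$ therefore satisfies

$$\frac{c_0}{2\sqrt n}\le2^{(\Lambda_{k_*-1}-R)/2}.$$

Together with (1), this proves the first two expansions.

**Hypothesis testing.** By the Neyman–Pearson lemma, $2^{-I_H^\varepsilon}$ lies between $\sum_{k<k_*}b_k2^{-\Lambda_k}$ and $\sum_{k\le k_*}b_k2^{-\Lambda_k}$. Both sums are $\Theta(n^{-1/2}2^{-\Lambda_{k_*}})$. This gives the known expansion of $I_H^\varepsilon$ [19].

**One-way converse.** We adapt the meta-converse of [19]. In a one-way protocol, the noise string $N$ is independent of Alice's input, message, and output. Define

$$T(z):=\frac1d\sum_{m:\Pr[M=m]>0}\Pr[M'=m\mid M=m,\ N=z]\in[0,1].$$

By (4) and Cauchy–Schwarz, the mean of $T$ under the true noise is at least the fidelity, and hence at least $1-\varepsilon$.

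Under uniform noise, Bob's string $y$ is uniform and independent of Alice's variables. The $m$th summand then has mean at most $\sum_\gamma2^{-n}\sum_y\Pr[M'=m\mid\gamma,y]$, where $\gamma$ ranges over the $L$ messages. So the mean of $T$ is at most $L/d$. Using $T$ as the test in the definition of $I_H^\varepsilon$ gives $\log(d/L)\le I_H^\varepsilon$. $\blacksquare$

## VII. Conclusion

For cq states, no valid converse can improve the Nuradha–Wilde bound by more than a universal constant on average over the error. Improvements by more than $t$ bits are confined to a set of errors of measure $2^{-\Omega(t)}$, and some states admit them on a set of measure $2^{-O(t)}$. For pure-state ensembles, at most ten bits can be gained at any error.

This answers the operational question of [4] in part. It concerns the mutual information derived from the fidelity-based smooth min-relative entropy, and it holds up to additive constants, which we have not optimized.

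The optimal exponent in (14) lies between $1/8$ and $2$, and its value remains open. It is also open whether a bounded number of messages suffices for Theorem 1. Finally, one may ask which measure plays the same role for general bipartite states, where the mutual information is already too large at first order.

## References

[1] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography—Part II: CR capacity," *IEEE Trans. Inf. Theory*, vol. 44, pp. 225–240, 1998.

[2] I. Devetak and A. Winter, "Distilling common randomness from bipartite quantum states," *IEEE Trans. Inf. Theory*, vol. 50, pp. 3183–3196, 2004.

[3] L. Lami, B. Regula, X. Wang, and M. M. Wilde, "Upper bounds on the distillable randomness of bipartite quantum states," arXiv:2212.09073.

[4] T. Nuradha and M. M. Wilde, "Fidelity-based smooth min-relative entropy: Properties and applications," arXiv:2305.05859.

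[5] B. Regula, L. Lami, and N. Datta, "Tight relations and equivalences between smooth relative entropies," arXiv:2501.12447.

[6] M. M. Wilde, "Entanglement-of-formation potentials for feedback-assisted classical communication and randomness distillation," arXiv:2610.04831.

[7] M. Hayashi, H. Tyagi, and S. Watanabe, "Secret key agreement: General capacity and second-order asymptotics," *IEEE Trans. Inf. Theory*, vol. 62, pp. 3796–3810, 2016.

[8] H. Tyagi, P. Viswanath, and S. Watanabe, "Interactive communication for data exchange," arXiv:1601.03617.

[9] P. Sen, "Achieving the Han–Kobayashi inner bound for the quantum interference channel by sequential decoding," arXiv:1109.0802.

[10] J. Gao, "Quantum union bounds for sequential projective measurements," *Phys. Rev. A*, vol. 92, 052331, 2015.

[11] R. O'Donnell and R. Venkateswaran, "The quantum union bound made easy," arXiv:2103.07827.

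[12] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Springer, 1976.

[13] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, pp. 327–350, 2015.

[14] A. Chefles, R. Jozsa, and A. Winter, "On the existence of physical transformations between sets of quantum states," *Int. J. Quantum Inf.*, vol. 2, pp. 11–21, 2004.

[15] R. Duan, S. Severini, and A. Winter, "On zero-error communication via quantum channels in the presence of noiseless feedback," arXiv:1502.02987.

[16] M. Dalai, F. Girardi, and L. Lami, "Zero-error list decoding for classical-quantum channels," arXiv:2601.09786.

[17] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Commun. Math. Phys.*, vol. 16, pp. 1–33, 1970.

[18] A. Lapidoth and C. Pfister, "Two measures of dependence," *Entropy*, vol. 21, 778, 2019.

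[19] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, pp. 2307–2359, 2010.
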